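# Doubling the inversion rate of neural matrix operators via derivative-informed bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural matrix operator (NEMO) predicts the reduced forward matrix of a linear inverse problem from finitely many coefficients of a model parameter. For holomorphic dependence on a parameter of smoothness $s>1$, Pham, O'Leary-Roseberry, Ghattas and Willcox showed that ReLU networks of size $N$ give inversion error $O(N^{-\alpha})$. Their exponents are $\alpha<s-\frac12$ on average over a weighted cube and $\alpha<s-1$ uniformly over a smoothness ball. We show that, under the same hypotheses, adapting the input basis to the derivatives of the forward matrix gives every $\alpha<2s-1$ on average and every $\alpha<3s/2$ uniformly. The first range is optimal. Both exceed what any network can achieve in the original basis. We also determine the optimal uniform error with $N$ basis vectors: for a $d\times r_q$ matrix it is $(dr_q/N^2)^s$, up to an arbitrarily small power of $N$.

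## 1 Introduction

We study how accurately a real-time surrogate can solve an inverse problem that is linear in an unknown source $q$ and nonlinear in a known model parameter $m$. The NEMO method of Pham et al. [1] expands $m$ in a reduced orthonormal basis, maps the coefficients to a matrix with a neural network, and solves a small least-squares problem. The main theorem of [1] bounds the inversion error by the matrix error. It then obtains dimension-independent rates from Herrmann, Schwab and Zech [2].

Those rates use the basis that defines the smoothness of $m$, although NEMO allows any orthonormal basis. We propose to spend half of the basis on the parameter set and half on the gradients of the matrix entries. The reduction error is then a product of two small quantities. Because a matrix has finitely many entries, both decay at essentially the same rate.

Several lines of work are close to ours. Li and Zhang [3], improving on Cohen and DeVore [4], proved that holomorphic maps preserve the decay exponent of Kolmogorov widths. We use their dyadic block expansion. Hoang, Wang and Zech [5] showed that the exponents of [2] govern the metric entropy of a larger class, in which boundedness is required only on an $\ell^1$ neighborhood. Gradient-based bases are well established [6, 7, 8]. Their errors are usually bounded by trailing eigenvalues, and we know of no earlier proof of a doubled minimax rate. The product mechanism resembles adjoint-based output error estimation [9]. Our networks use bit extraction [10], which doubles approximation rates in finite dimensions [11, 12].

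Our contributions are the following.

1. An **optimal dimension reduction rate**, sharp jointly in the basis size, the matrix size and the regularization parameter.
2. An **optimal average inversion rate** in the network size, with twice the exponent of [1].
3. A **uniform inversion rate** beyond the limit of every network that uses the original basis. We do not prove that this third rate is optimal.

Section 2 states the results, Section 3 compares them with earlier rates, and Section 4 concludes. The appendices contain the proofs.

## 2 Methods

Section 2.1 fixes the setting, Section 2.2 describes the basis, and Section 2.3 gives the main theorems.

### 2.1 Problem Definition

Let $\mathcal M$ and $\mathcal Q$ be real separable Hilbert spaces, with $\mathcal M$ infinite-dimensional. Let $\mathcal F(m)=\mathcal B\mathcal A(m)^{-1}\mathcal C\in\mathcal L(\mathcal Q,\mathbb R^d)$ be the parameter-to-observable operator. Fix an isometry $\Phi_r:\mathbb R^{r_q}\to\mathcal Q$, and put
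$$\mathbf F(m)=\mathcal F(m)\Phi_r\in\mathbb R^{d\times r_q},\qquad D=dr_q .$$
For data $\mathbf d$, noise covariance $\Gamma\succ0$ and $\gamma>0$, the subspace solution is
$$\mathbf q_r^\star(m)=\big[\mathbf F(m)^{T}\Gamma^{-1}\mathbf F(m)+\gamma I\big]^{-1}\mathbf F(m)^{T}\Gamma^{-1}\mathbf d .\tag{1}$$
A NEMO consists of an isometry $\Psi_r:\mathbb R^{r_m}\to\mathcal M$, called the basis, and a ReLU network $\mathbf F_\theta$. Its solution $\mathbf q_r^\ddagger(m)$ is (1) with $\mathbf F_\theta(\Psi_r^*m)$ in place of $\mathbf F(m)$. We measure
$$\varepsilon(m)=\|\mathbf F(m)-\mathbf F_\theta(\Psi_r^*m)\|_F,\qquad
\operatorname{err}(m)=\sup_{\|\mathbf d\|_{\Gamma^{-1}}\le1}\|\mathbf q_r^\star(m)-\mathbf q_r^\ddagger(m)\|_2 .$$
As in [1, 2], the size of $\mathbf F_\theta$ is its number of nonzero weights and biases.

Fix an orthonormal *reference basis* $(e_j)$ of $\mathcal M$. Write $m_j=\langle m,e_j\rangle$, and let $P_n$ be the orthogonal projection onto $\mathcal M_n=\operatorname{span}(e_1,\dots,e_n)$.

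**Assumption 2.1.** There are a compact set $K\subset\mathcal M$ and constants $\kappa,\rho,\tau,M>0$ such that:

1. $\|m-P_nm\|\le\rho(n+1)^{-\kappa}$ for all $m\in K$ and $n\ge0$;
2. $\mathbf F|_K$ extends holomorphically to $K_\tau=\{z\in\mathcal M_{\mathbb C}:\operatorname{dist}(z,K)<\tau\}$, with $\|\mathbf F\|_F\le M$ there.

The model sets are the ball and the cube,
$$\mathsf B^s=\Big\{\sum_j j^{2s}m_j^2\le1\Big\}\quad(\kappa=s),\qquad
\mathsf C^s=\{|m_j|\le j^{-s}\text{ for all }j\}\quad(\kappa=s-\tfrac12).$$
Let $\mu_s$ be the product uniform measure on $\mathsf C^s$.

The infinite-dimensional setting of [1] assumes $s>1$ and a bounded holomorphic extension near the cube. It allows any radius, and replaces $1/j$ by weights $w_j$ that lie in $\ell^{p}$ for all $p>1$. In decreasing order these satisfy $w_j\le C_pj^{-1/p}$. That setting therefore implies Assumption 2.1 for every $\kappa<s$ on the ball and every $\kappa<s-\frac12$ on the cube.

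### 2.2 Choice of Basis

We project $m$ onto $V=\mathcal M_n+W$, where $\dim W\le n$. Taylor's formula gives
$$\|\mathbf F(m)-\mathbf F(P_Vm)\|_F\lesssim n^{-\kappa}\,\|\mathbf F'(m)(I-P_W)\|+n^{-2\kappa}.$$
The derivative $\mathbf F'$ is again holomorphic, so $\mathbf F'(K)$ is close to a low-dimensional space of operators. Each of these operators has rank at most $D$. A space $W$ of dimension $n$ can therefore accommodate $n/D$ of them, which reduces the derivative factor to nearly $(D/n)^\kappa$.

For average errors one may take $W$ to be the usual active subspace, spanned by the leading $n$ eigenvectors of $\mathbb E_\mu[\mathbf F'(m)^*\mathbf F'(m)]$. See Corollary B.7.

### 2.3 Subspace Inverse Problem

**Theorem 2.2 (NEMO Inversion Rates with Adapted Bases).** *Every NEMO satisfies*
$$\operatorname{err}(m)\le\min\big\{\gamma^{-1}\|\Gamma^{-1/2}\|_2\,\varepsilon(m),\ \gamma^{-1/2}\big\}.\tag{2}$$
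*Let Assumption 2.1 hold and let $\delta>0$. There is $C=C(\kappa,\rho,\tau,\delta)$ such that the following hold for every integer $N\ge\max\{D,2\}$.*

*(a) There are a basis with $r_m\le N$ and a network of size at most $CN^{2+\delta}$ and depth at most $C\log^2N$ such that, for all $m\in K$,*
$$\varepsilon(m)\le CM\Big(\frac{D}{N^2}\Big)^{\kappa}N^\delta .\tag{3}$$

*(b) Let $\mu$ be any Borel probability measure on $K$, and let $\beta>0$. With the basis from (a), a network of size at most $CN^{1+\delta}$ satisfies (3) outside a set of measure at most $\beta$. The right side of (3) also bounds $\|\varepsilon\|_{L^2_\mu}$.*

*(c) There are a basis and a network, with $r_m$ and size both at most $CDN^{1+\delta}$, such that*
$$\sup_{m\in K}\varepsilon(m)\le CMN^{-3\kappa/2+\delta}.$$

For fixed $D$, networks of size $N$ thus give inversion error $O(N^{-\alpha})$ for every $\alpha<2\kappa$ on average, and for every $\alpha<3\kappa/2$ uniformly. Taking $\beta=2^{-N}$ and applying the Borel–Cantelli lemma also gives every $\alpha<2\kappa$ at $\mu$-almost every $m$.

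**Theorem 2.3 (Limits of NEMO Inversion).** *Let $\Gamma=I$, $\tau=1$ and $N\ge\max\{D,2\}$. Let $K$ be $\mathsf B^s$ or $\mathsf C^s$, with its exponent $\kappa>0$. Each statement below holds for some polynomial $\mathbf F$ that satisfies Assumption 2.1 and may depend on $N$ and $L$.*

*(a) For every basis with $r_m\le N$ and every map $\mathbf F_\theta$,*
$$\sup_K\operatorname{err}\ge c_s\min\Big\{\frac M\gamma\Big(\frac D{N^2}\Big)^{\kappa}(\log N)^{-3/2},\ \gamma^{-1/2}\Big\}.$$

*(b) Let $K=\mathsf C^s$, $\delta>0$ and $1\le L\le N$. For every basis and every ReLU network of size at most $N$ and depth at most $L$,*
$$\mathbb E_{\mu_s}\operatorname{err}\ge c\,(NL)^{-\kappa-\delta}.$$

*(c) If the basis consists of reference vectors $e_j$, every network of size at most $N$ has $\sup_K\operatorname{err}\ge cN^{-\kappa}$. On the cube it also has $\mathbb E_{\mu_s}\operatorname{err}\ge cN^{-s}$.*

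*In (b) and (c), $c>0$ depends only on $s,M,\gamma,D,\delta$.*

Both theorems are proved in Appendix B. Their parts (a) match in $N$, $D$, $M$ and $\gamma$, up to an arbitrarily small power of $N$. A nonconstant network of size $N$ has depth at most $N$, so their parts (b) identify $2s-1$ as the optimal average exponent on the cube. Theorem 2.3(b) also shows that the nearly quadratic size in Theorem 2.2(a) is necessary at polylogarithmic depth.

**Uncertainty quantification.** The reduced posterior covariance is the inverse matrix in (1). Its spectral norm error is at most $\gamma^{-1/2}$ times the right side of (2), by Proposition B.1. It therefore converges at the same rates.

## 3 Results

### 3.1 Comparison with the state of the art

The table lists exponents for fixed $D$ and $s>1$, omitting arbitrarily small losses.

| Error and resource | Rate from [1, 2] | Upper limit in the reference basis | This work |
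|---|---|---|---|
| Average on $\mathsf C^s$, network size | $s-\frac12$ | $s$ | $2s-1$, optimal |
| Uniform on $\mathsf B^s$, network size | $s-1$ | $s$ | $\frac32s$ |
| Uniform on $\mathsf C^s$, network size | $s-1$ | $s-\frac12$ | $\frac32(s-\frac12)$ |

The theorem of Li and Zhang [3] transfers the exponent $\kappa$ from the parameter set to its image. Theorem 2.3(c) shows that no use of it in the reference basis can give a uniform exponent above $\kappa$. Each of our exponents is strictly above the corresponding limit.

In terms of basis size, plain truncation has uniform exponent $\kappa$, while the optimal exponent is $2\kappa$. On the ball, matrix accuracy $\epsilon$ needs about $\sqrt D\,\epsilon^{-1/(2s)}$ basis vectors as $\epsilon\to0$, instead of $\epsilon^{-1/s}$.

Our upper bounds also hold for all $\kappa>0$, without the restriction $s>1$. Inequality (2) removes the factor $3/2$ from the consistency bound of [1]. It follows from the classical gap between graphs [13], and we claim no novelty for it.

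### 3.2 Discussion

As in [1, 2], applying $\Psi_r^*$ is not counted in the network size. In Theorem 2.2(a) and (b) this step is an ordinary projection onto at most $N$ vectors. In (c) the basis encodes a redundant family of linear features, so it also carries part of the arithmetic.

The networks in (b) and (c) are deep and use weights with many digits, so these are statements about expressivity. Part (a) uses no bit extraction. The lower bounds concern the whole holomorphic class, and a particular PDE may admit faster rates.

## 4 Conclusions

The finite output dimension of NEMO allows an adapted basis to double the rate of dimension reduction. Deep ReLU networks retain the doubled rate on average, and both results are sharp. For uniform error in terms of network size, the optimal exponent lies between $3\kappa/2$ and $2\kappa$. The upper limit follows from Theorem 2.3(a), since a network of size $N$ reads at most $N$ inputs. Its exact value remains open. We have not treated training error or the finite-dimensional Hölder setting of [1]; for the latter, see [11].

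## A Overview of notation

**Constants.** For the upper bounds, set
$$\eta=\frac{\min\{1,\kappa,\delta\}}{3+\kappa},\qquad t=\kappa-\eta .$$
Constants $C$ depend only on $\kappa,\rho,\tau,\delta$, and $\widehat{\mathcal O}$ hides a factor $C(\log N)^C$. We may assume that $N$ exceeds any such constant, since otherwise the zero network suffices.

**The extension.** We identify matrices with vectors in $\mathbb R^D$. Replacing the extension by $\frac12(\mathbf F(z)+\overline{\mathbf F(\bar z)})$, we assume that it is real at real points.

**Networks.** Networks alternate affine maps with $u\mapsto u_+$ and have no skip connections. Maxima, minima and clipping to an interval have bounded size; $\operatorname{clip}$ denotes clipping to $[0,1]$. Carrying a value through one layer costs $O(1)$, because $u=u_+-(-u)_+$. Hence, in any stage of polylogarithmic depth, earlier values can be reused without changing an $\widehat{\mathcal O}$ bound. We use two published constructions.

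- Multiplication on $[-1,1]^2$ can be approximated within $\epsilon<1/2$ with size and depth $O(\log(1/\epsilon))$ [15, Proposition 3].
- A fixed network of $O(n\log^2n)$ comparators $(u,v)\mapsto(\min\{u,v\},\max\{u,v\})$, of depth $O(\log^2n)$, sorts $n$ numbers [16].

## B Analysis of NEMO inversion

### B.1 Inverse problem errors

**Proposition B.1.** *Inequality (2) holds. The two posterior covariances differ in spectral norm by at most $\gamma^{-1/2}$ times its right side.*

*Proof.* Let $A=(\gamma\Gamma)^{-1/2}\mathbf F(m)$ and $B=(\gamma\Gamma)^{-1/2}\mathbf F_\theta(\Psi_r^*m)$. The orthogonal projection $\Pi_A$ onto the graph of $A$ has first block row
$$\big[(I+A^TA)^{-1},\ \ (I+A^TA)^{-1}A^T\big].$$
The first block is $\gamma$ times the posterior covariance. The second maps $\Gamma^{-1/2}\mathbf d$ to $\sqrt\gamma\,\mathbf q_r^\star$.

Comparing $(x,Ax)$ with $(x,Bx)$ gives $\|(I-\Pi_B)\Pi_A\|\le\min\{1,\|A-B\|_2\}$. The same holds with $A$ and $B$ exchanged. In
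$$\Pi_A-\Pi_B=(I-\Pi_B)\Pi_A-\Pi_B(I-\Pi_A),$$
the two terms act on orthogonal subspaces and have orthogonal ranges. Hence $\|\Pi_A-\Pi_B\|\le\min\{1,\|A-B\|_2\}$, and the two blocks give the claims. ∎

### B.2 Dimension reduction errors

The following is the block expansion of [3]. We prove it in the form we need, with a partition of unity that a network can evaluate.

**Proposition B.2.** *Let $K$ satisfy Assumption 2.1(1). Let $G$ be holomorphic on $K_\tau$, bounded by $M$ and real at real points, with values in $\mathbb C^D$ or $\mathcal L(\mathcal M_{\mathbb C},\mathbb C^D)$. There is a power of two $J$, with $2\le J\le C$, such that the following holds for every $X\ge1$. Uniformly on $K$, the map $G$ is within $MX^{-t}$ of a sum of at most $CX^\eta$ terms*
$$T\big(x^1(m),\dots,x^k(m)\big),\qquad x^i(m)\in\mathbb R^{n_i},\tag{4}$$
*with these properties:*

- *$T$ is real and multilinear, and $\|T\|\le MX^C$.*
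- *The dimensions $n_1\ge\dots\ge n_{k-1}\ge J$ and $n_k=1$ are powers of two with product at most $X$. In particular, $k\le1+\log_2X$.*
- *$x^k\in[0,1]$ is a network of size at most $C$ in $m_1,\dots,m_J$.*
- *If $n_i=J$, then $x^i=P_Jm-a$ for a fixed $a\in P_JK$. If $n_i>J$, then $x^i=(m_j)_{n_i/2<j\le n_i}$, padded with zeros.*

*Proof.* Put $\Lambda=2\mathrm e/\tau$. Choose $\ell_0\ge1$ such that
$$\sum_{\ell\ge\ell_0}2^{-\eta\ell}\le\min\Big\{\frac12,\frac1{4\Lambda\rho2^\kappa}\Big\},$$
and set $J=2^{\ell_0}$ and $\zeta=J^{-t}/(8\Lambda)$. Take a $\zeta$-net $a_1,\dots,a_p\in P_JK$ for the $\ell^1$ norm, with $p\le C$. Define
$$b_i=\operatorname{clip}\big(2-|P_Jm-a_i|_1/\zeta\big),\qquad \chi_i=\max_{j\le i}b_j-\max_{j<i}b_j,$$
where an empty maximum is zero. The $\chi_i$ are nonnegative and sum to one on $K$. Moreover, $\chi_i(m)>0$ implies $\|P_Jm-a_i\|\le2\zeta$.

Fix such $i$ and $m\in K$. Since $\operatorname{dist}(a_i,K)\le\rho J^{-\kappa}<\tau/2$, the ball of radius $\tau/2$ about $a_i$ lies in $K_\tau$. Cauchy's estimate and polarization [14] give, on this ball,
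$$G(a_i+h)=\sum_{n\ge0}T_n(h,\dots,h),\qquad\|T_n\|\le M\Lambda^n,$$
with symmetric real $n$-linear maps $T_n$.

Write $m-a_i=\sum_{\ell\ge\ell_0}h_\ell$, where $h_{\ell_0}=P_Jm-a_i$ and $h_\ell=(P_{2^\ell}-P_{2^{\ell-1}})m$ for $\ell>\ell_0$. The latter blocks satisfy $\|h_\ell\|\le\rho2^{-\kappa(\ell-1)}$. Hence
$$\Lambda\sum_{\ell\ge\ell_0}2^{t\ell}\|h_\ell\|\le\tfrac14+\tfrac14=\tfrac12 .$$
Thus $G(m)$ is the absolutely convergent sum of all $T_n(h_{\ell_1},\dots,h_{\ell_n})$.

Keep the terms with $2^{\ell_1+\dots+\ell_n}\le X$, including $n=0$. The discarded terms have total norm at most $MX^{-t}\sum_{n\ge1}2^{-n}$. The number kept is at most
$$X^\eta\sum_{n\ge0}\Big(\sum_{\ell\ge\ell_0}2^{-\eta\ell}\Big)^n\le2X^\eta .$$
Multiply by $\chi_i$, regard it as a last argument, order the other arguments by dimension, and sum over $i$. ∎

**Proposition B.3.** *Let $n=\lfloor N/2\rfloor$, with $\rho n^{-\kappa}\le\tau/2$. For every finite-dimensional $W$, with $V=\mathcal M_n+W$, and every $m\in K$,*
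$$\|\mathbf F(m)-\mathbf F(P_Vm)\|_F\le\rho n^{-\kappa}\|\mathbf F'(m)(I-P_W)\|+2M(\rho/\tau)^2n^{-2\kappa}.\tag{5}$$
*There is $W$ with $\dim W\le n$ such that*
$$\sup_{m\in K}\|\mathbf F'(m)(I-P_W)\|\le CM(D/N)^\kappa N^\delta .\tag{6}$$

*Proof.* The vector $z=m-P_Vm$ is orthogonal to $W$, and $\|z\|\le\rho n^{-\kappa}$. Expand $\mathbf F(m-z)$ about $m$. The linear term is $-\mathbf F'(m)(I-P_W)z$. By Cauchy's estimate, the higher terms total at most $M\sum_{j\ge2}(\|z\|/\tau)^j$. This proves (5).

On $K_{\tau/2}$, the derivative $\mathbf F'$ is holomorphic and bounded by $2M/\tau$. By Proposition B.2, the set $\mathbf F'(K)$ lies within $CMX^{-t}$ of the span of at most $C_0X^{1+\eta}$ fixed operators $\mathcal M\to\mathbb R^D$. Let $W$ be the sum of the ranges of their adjoints. Then $\dim W\le C_0DX^{1+\eta}$. All these operators vanish on $W^\perp$, so
$$\|\mathbf F'(m)(I-P_W)\|\le CMX^{-t}.$$
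If $n\ge C_0D$, choose $X^{1+\eta}=n/(C_0D)$ and use $t/(1+\eta)\ge\kappa-(1+\kappa)\eta\ge\kappa-\delta$. Otherwise $W=\{0\}$ already satisfies (6). ∎

### B.3 Approximation of $\mathbf F$ by $\mathbf F_\theta$

We begin with standard forms of bit extraction [10].

**Lemma B.4.**

*(i) For $0<\nu\le\frac12$, a network $\operatorname{rd}_\nu$ of size $\widehat{\mathcal O}(1)$, independently of $\nu$, returns the integer nearest to $u$ whenever $|u|\le N^C$ and $\operatorname{dist}(u,\mathbb Z+\frac12)\ge\nu$.*

*(ii) For any $H$, a network of size $\widehat{\mathcal O}(1)$, independently of $H$, returns $wz$ for real $|w|\le H$ and integer $|z|\le N^C$.*

*(iii) A network of size $O(S\log2S)$ and depth $O(S)$ returns all bits of an integer in $[0,2^S)$.*

*Proof.* Let $u\in[0,2^p)$ have fractional part at most $1-\nu$. The steps
$$b_i=\operatorname{clip}\big(1+(u-2^i)/\nu\big),\qquad u\leftarrow u-2^ib_i,\qquad i=p-1,\dots,0,$$
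give the bits of $\lfloor u\rfloor$. Applying them to $u+\frac12+2^{p-1}$, with $p=O(\log N)$, proves (i).

For (ii), extract the bits of $z+2^{p-1}$ and use $bw=(w+H(2b-1))_+-Hb$ for $b\in\{0,1\}$.

For (iii), assume that $S$ is a power of two. Run the first $S/2$ steps, accumulating the extracted bits in one number. This splits the input into two integers of $S/2$ bits, using bounded width and depth $O(S)$. Recurse on both halves in parallel. Each level of the recursion has size $O(S)$, and the depths form a geometric series. ∎

The next lemma is based on Kronecker substitution [17].

**Lemma B.5.** *Let $T:\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}\to\mathbb R^D$ be multilinear, with integer coefficients bounded by $N^C$. Suppose that $k\le C\log N$, that $D\le N$, and that $n_1\ge\dots\ge n_k$ are powers of two with product at most $N^2$. Let $A\ge n_1$ be a power of two, and put $B=\max\{1,A^{-1}\prod_in_i\}$.*

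*On integer inputs $z^1,\dots,z^k$ with entries bounded by $N^C$, the map $T$ is computed exactly in two stages:*

1. *evaluate at most $A/n_1$ linear forms in $z^1$;*
2. *apply a network of size $\widehat{\mathcal O}(A/n_1+n_1+DB)$ to these values and to $z^2,\dots,z^k$.*

*Proof.* We may assume $A\le\prod_in_i$. Factor $n_i=A_iB_i$ by setting $A_i=\min\{n_i,A/(A_1\cdots A_{i-1})\}$. Then $A_1=n_1$, $\prod A_i=A$ and $\prod B_i=B$. If $B_i>1$, then $A_{i+1}=\dots=A_k=1$.

Index $z^i$ by pairs $(g_i,u_i)$, with $0\le g_i<A_i$ and $0\le u_i<B_i$. Put $\pi_i=B_1\cdots B_{i-1}$. The map $\mathbf u\mapsto[\mathbf u]=\sum_iu_i\pi_i$ is injective, with values in $[0,B)$. Define
$$Z^i_g=\sum_uz^i_{g,u}Q^{u\pi_i},\qquad
w_{\mathbf g}=\sum_{o=1}^D\sum_{\mathbf u}T_{o,\mathbf g,\mathbf u}\,Q^{oB-[\mathbf u]},\qquad
Y=\sum_{\mathbf g}w_{\mathbf g}\prod_iZ^i_{g_i}.$$
As a polynomial in $Q$, the quantity $Y$ has exponents $oB-[\mathbf u]+[\mathbf u']\in[0,(D+1)B)$. Such an exponent is divisible by $B$ only if $\mathbf u=\mathbf u'$. The coefficient of $Q^{oB}$ is therefore the $o$-th component of $T(z^1,\dots,z^k)$.

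All coefficients are integers bounded by $DAB^2N^{C(k+1)}$. Choose a power of two $Q$ greater than twice this bound, with $\log Q\le C\log^2N$. After adding $Q/2$ to each of the $(D+1)B$ coefficients, they become base-$Q$ digits. Lemma B.4(iii) then recovers the outputs from $Y$ with size $\widehat{\mathcal O}(DB)$.

It remains to compute $Y$. Sum successively over $g_1,\dots,g_k$. Since $B_1=1$, the first summation is stage 1. At step $i\ge2$, each of $A_i\cdots A_k$ numbers is multiplied by some $Z^i_g$, which takes $B_i$ applications of Lemma B.4(ii). The count $B_iA_i\cdots A_k$ is at most $A/n_1$ if $B_i=1$, and equals $n_i$ otherwise. These steps have polylogarithmic total depth, so the stated size follows. ∎

A continuous network cannot round every input exactly. For uniform bounds we take the median over many roundings; compare the use of order statistics in [12]. The next lemma lets all roundings share stage 1. It is a continuous version of the sorting and prefix-sum method from parallel computing.

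**Lemma B.6.** *Fix $H,\nu>0$ and thresholds $\omega_1,\dots,\omega_R$ at mutual distance at least $\nu$. There is a network of size $O((n+R)\log^{C}(n+R))$ and polylogarithmic depth, with inputs $(\phi_j,p_j)_{j\le n}$, whose $l$-th output is*
$$\sum_jp_j\mathbf 1[\phi_j<\omega_l]$$
*whenever $|p_j|\le H$ and $|\phi_j-\omega_l|\ge\nu$ for all $j$.*

*Proof.* For a control $\lambda\ge0$, define a *soft swap* by
$$(p,p')\mapsto(p+\Delta,p'-\Delta),\qquad\Delta=\max\{-\lambda,\min\{\lambda,p'-p\}\}.$$
It preserves the sum, and both outputs lie between $p$ and $p'$.

Sort the key–value records $(\phi_j,p_j)$ and $(\omega_l,0)$ by key with a comparator network. At a comparator with keys $(\phi,\phi')$, apply to the values the soft swap with control
$$\lambda=2(n+R)H(\phi-\phi')_+/\nu .$$
If $|\phi-\phi'|\ge\nu$, values bounded by $(n+R)H$ travel exactly with their keys.

Fix $l$ as in the statement. The key $\omega_l$ is at distance at least $\nu$ from every other key. Any inexact comparator therefore has both keys strictly on the same side of $\omega_l$. Hence the total value attached to keys below $\omega_l$ never changes. After sorting, this total is the sum of the values preceding the position of $\omega_l$.

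Compute all prefix sums by repeated doubling. They are bounded by $(n+R)H$. Send them through the soft swaps in reverse order, with the same controls. Every swap on the path of $\omega_l$ is exact, so its prefix sum reaches the fixed starting position of that record. ∎

**Proof of Theorem 2.2(a).** Take $V$ from Proposition B.3. Let $\Psi_r$ consist of $e_1,\dots,e_n$ followed by an orthonormal basis of $V\ominus\mathcal M_n$. Extend it to an orthonormal basis of $\mathcal M$.

In this basis, $K'=P_VK$ satisfies Assumption 2.1(1) with $2^\kappa\rho$ in place of $\rho$. Indeed, projection does not increase the tails of index at most $n$, later tails are no larger than the $n$-th, and tails of index at least $2n$ vanish. Also $K'_{\tau/2}\subset K_\tau$.

Apply Proposition B.2 on $K'$ with $X=N^2/D$. Coordinates beyond the $N$-th vanish, so only terms with $n_1\le2N$ remain. There are at most $CN^{2\eta}$ terms. By (5) and (6), their sum, evaluated at $P_Vm$, approximates $\mathbf F(m)$ as in (3).

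Each term has at most $X$ monomials. Each monomial is a product of $O(\log N)$ numbers bounded by $C$. Rescaling and iterating the multiplication network approximates it within any fixed negative power of $N$, with size $\widehat{\mathcal O}(1)$ and depth $O(\log^2N)$. Since the coefficients are at most $MN^C$, the added error can be made at most $MN^{-2\kappa}$. The total size is $\widehat{\mathcal O}(N^{2\eta}DX)\le CN^{2+\delta}$. ∎

**Reduction to integers.** Consider any expansion (4) with $X\le N^2$. Change each coefficient by at most $Mh$ and each entry of each $x^i$ by at most $h\le1$. Each component of each term then changes by at most $MhN^C$, with $C$ independent of $h$. Fix $h$ as a negative power of $N$ so that the sum of all these bounds is at most $MN^{-2\kappa}$.

Round the coefficients to multiples of $Mh$. After rescaling, it suffices to evaluate maps as in Lemma B.5 at any integers satisfying
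$$|z^i_j-x^i_j/h|\le1.\tag{7}$$

**Proof of Theorem 2.2(b).** Use the expansion from part (a), and set
$$z^i_j=\operatorname{rd}_\nu(x^i_j/h+\xi),$$
with $\xi$ uniform on $[-\frac12,\frac12]$. For fixed $m$, each entry violates the distance condition of Lemma B.4(i) with probability $2\nu$. Choose $\nu$ so that these probabilities sum to at most $\beta$. By Fubini's theorem, some fixed $\xi$ gives integers satisfying (7), in all terms, outside a set of $\mu$-measure at most $\beta$.

Apply Lemma B.5 with $2N\le A<4N$. Then $B\le N/D$. Stage 1 has size at most $A$, and stage 2 has size $\widehat{\mathcal O}(N)$. Use the same number $S=\widehat{\mathcal O}(N)$ of bits in the final extraction for every term. These stages then have equal depth and can run in parallel. The sum of all terms has size $\widehat{\mathcal O}(N^{1+2\eta})\le CN^{1+\delta}$.

Finally, clip each output to $[-M,M]$. This cannot increase $\varepsilon$, and it ensures $\varepsilon\le2M\sqrt D$ on $K$. Decreasing $\beta$ if necessary gives the $L^2_\mu$ bound. ∎

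**Proof of Theorem 2.2(c).** Apply Proposition B.2 on $K$, in the reference basis, with $X=N^{3/2}$. Assume $N>J^2$. The error is at most $MN^{-3\kappa/2+\delta}$. Treat each of the $D$ components of each term separately. We first allow arbitrary linear features of $m$, including $m_1,\dots,m_N$, and show that each scalar term costs $\widehat{\mathcal O}(N)$.

*Terms with $n_1>\sqrt N$.* Here $x^1$ is linear in $m$, and $n_2\cdots n_k<N$. The term equals
$$\sum_{j_2,\dots,j_k}\langle g_{j_2\dots j_k},m\rangle\,x^2_{j_2}\cdots x^k_{j_k},\qquad g_{j_2\dots j_k}\in\mathcal M_{n_1}.$$
Add these fewer than $N$ functionals to the features. The other factors depend only on $m_1,\dots,m_N$. Approximating the products as in (a) costs $\widehat{\mathcal O}(N)$.

*Terms with $n_1\le\sqrt N$.* For each entry $u=x^i_j/h$, compute
$$\phi=\operatorname{dist}(u,2\mathbb Z),\qquad
\mathrm{ev}=2\operatorname{rd}_{1/16}(u/2),\qquad
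\mathrm{od}=2\operatorname{rd}_{1/16}\big((u-1)/2\big)+1 .$$
For $|u|\le2^p$, the value $\phi$ is obtained from $|u|$ by the folds $v\mapsto2^i-|v-2^i|$, for $i=p-1,\dots,0$. If $\phi\le7/8$, then $\mathrm{ev}$ is the nearest even integer. If $\phi\ge1/8$, then $\mathrm{od}$ is the nearest odd integer. Hence, for every $\omega\in[\frac14,\frac34]$,
$$z(\omega)=\mathrm{od}+(\mathrm{ev}-\mathrm{od})\mathbf 1[\phi<\omega]$$
is an integer satisfying (7).

Let $R=1+2\sum_in_i=\widehat{\mathcal O}(n_1)$. Choose $\omega_1,\dots,\omega_R\in[\frac14,\frac34]$ at mutual distance at least $2\nu$, where $\nu=1/(4R)$. Call $l$ *good* at $m$ if $|\phi-\omega_l|\ge\nu$ for every entry. Each entry excludes at most one index, so more than half of the indices are good at every $m\in K$.

For good $l$, the indicator equals $\operatorname{clip}((\omega_l-\phi)/\nu)$, and Lemma B.4(ii) gives $z(\omega_l)$ exactly. Running this computation for all entries and all $l$ costs $\widehat{\mathcal O}(n_1^2)$.

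Apply Lemma B.5 with one output and $N\le A<2N$, so that $B\le\sqrt N$. A linear form from stage 1, evaluated at the $l$-th rounding, is
$$\sum_jw_j\,\mathrm{od}_j+\sum_jw_j(\mathrm{ev}_j-\mathrm{od}_j)\mathbf 1[\phi_j<\omega_l].$$
The summands are bounded on $K$. Lemma B.6 evaluates this form for all good $l$ at once, with size $\widehat{\mathcal O}(n_1)$. All forms together cost $\widehat{\mathcal O}(A)$. Running $R$ copies of stage 2 costs
$$\widehat{\mathcal O}\big(n_1(A/n_1+n_1+B)\big)=\widehat{\mathcal O}(N).$$
More than half of the $R$ results are within the rounding bound of the true term. So is their median, which a sorting network computes.

Padding the scalar outputs to a common depth costs $\widehat{\mathcal O}(N)$ each. The total size and the number of features are therefore at most $CDN^{1+\delta}$.

*Orthonormality.* Let the feature vectors be $g_1,\dots,g_r\in\mathcal M_{n_0}$, with Gram matrix $G$. Choose $\lambda>0$ with $\lambda^2G\preceq I$, and put $S=(I-\lambda^2G)^{1/2}$. For $n\ge n_0$, the vectors
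$$\psi_a=\lambda g_a+\sum_{b=1}^rS_{ab}\,e_{n+b}$$
are orthonormal. On $K$ they satisfy
$$|\lambda^{-1}\langle\psi_a,m\rangle-\langle g_a,m\rangle|\le\lambda^{-1}\rho n^{-\kappa}.$$
Absorb $\lambda^{-1}$ into the first layer. The network is Lipschitz, so for large $n$ the additional error is at most $MN^{-2\kappa}$. ∎

**Corollary B.7.** *Let $W$ be spanned by the leading $\lfloor N/2\rfloor$ eigenvectors of $\mathbb E_\mu[\mathbf F'^*\mathbf F']$. Then the constructions in Theorem 2.2(a) and (b) bound $\|\varepsilon\|_{L^2_\mu}$ by $\sqrt D$ times the right side of (3).*

*Proof.* By Ky Fan's principle, this $W$ minimizes $\mathbb E_\mu\|\mathbf F'(I-P_W)\|_{HS}^2$ among spaces of at most its dimension. Compare it with the space in (6), use $\|\cdot\|\le\|\cdot\|_{HS}\le\sqrt D\|\cdot\|$, and apply (5). The network approximations of $\mathbf F(P_Vm)$ used only $\mathcal M_n\subset V$ and $\dim V\le2n$. ∎

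### B.4 Lower bounds

Every matrix function arises in the abstract model of Section 2.1. On $\mathcal Q\oplus\mathbb R^d$, take $\mathcal A(m)(u,v)=(u,v-\mathbf F(m)\Phi_r^*u)$, $\mathcal Cq=(q,0)$ and $\mathcal B(u,v)=v$.

We use one moment bound. Let $g$ be a $k$-linear form in $k$ random vectors whose entries are all independent, each a random sign or a symmetric uniform variable. Applying Khintchine's and Minkowski's inequalities $k$ times gives
$$\|g\|_{L^p}\le(Cp)^{k/2}\|g\|_{L^2}\quad(p\ge2),\qquad\|g\|_{L^1}\ge c_k\|g\|_{L^2}.\tag{8}$$
The second inequality follows from the first, with $p=4$, by Hölder's inequality.

**Proof of Theorem 2.3(a).** Let $n=\lceil2N/D\rceil$ and $R=nD\in[2N,3N]$. Denote the first $n$ coordinates of $m$ by $x_j$. Denote the next $R$ by $y_{abj}$, where $a\le d$, $b\le r_q$ and $j\le n$. Set
$$\mathbf F(m)_{ab}=M(1+\rho)^{-2}\sum_jy_{abj}x_j .$$
By Cauchy–Schwarz, $\|\mathbf F\|_F\le M$ on $K_1$.

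Given the basis, let $\Pi$ be the orthogonal projection of the $y$-space onto its intersection with $\ker\Psi_r^*$. Then $\operatorname{tr}\Pi\ge R/2$. Let $w=u\otimes v\otimes\xi$, where $u,v,\xi$ are independent random sign vectors of lengths $d,r_q,n$. We have $\mathbb E\langle\Pi w,w\rangle=\operatorname{tr}\Pi$.

Each coordinate of $\Pi w$ is a trilinear form with $L^2$ norm at most one. By (8) with $p=2+\log R$,
$$\mathbb E\|\Pi w\|_\infty\le R^{1/p}(Cp)^{3/2}\le C(\log N)^{3/2}.$$
Hence, for some realization, $\Pi w\ne0$ and $\hat y=\Pi w/\|\Pi w\|_\infty$ satisfies $\langle\hat y,w\rangle\ge cR(\log N)^{-3/2}$.

Define $m^\pm$ by
$$x=\tfrac12n^{-\kappa-1/2}\xi,\qquad y=\pm\tfrac12(2R)^{-\kappa-1/2}\hat y,$$
with all other coordinates zero. Both points lie in $K$, for the ball as well as for the cube. They have the same encoding, and $\mathbf F(m^-)=-\mathbf F(m^+)$. Since $DnR=R^2$,
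$$\|\mathbf F(m^+)\|_2\ge\frac{u^T\mathbf F(m^+)v}{\sqrt D}\ge\frac{cM(nR)^{-\kappa}}{(\log N)^{3/2}}\ge\frac{c_sM(D/N^2)^\kappa}{(\log N)^{3/2}}=:\sigma_0 .$$

Shrink $y$ until this spectral norm equals $\sigma=\min\{\sigma_0,\sqrt\gamma\}$. Take $\mathbf d$ to be a leading left singular vector. The two exact solutions are opposite vectors of norm $\sigma/(\sigma^2+\gamma)\ge\sigma/(2\gamma)$. NEMO returns the same vector at both points, so one of its errors is at least $\sigma/(2\gamma)$. ∎

For the remaining parts, take $\mathbf F$ with a single nonzero entry $\mathbf F_{11}=f$, and let $\mathbf d$ be the first unit vector. The first component of $\mathbf q_r^\star$ is $\varphi(f)$, where
$$\varphi(u)=\frac u{u^2+\gamma},\qquad\varphi'(u)\ge\frac{12}{25\gamma}\quad\text{for }|u|\le\sqrt\gamma/2.\tag{9}$$

**Proof of Theorem 2.3(b).** We use two published bounds.

- Warren's theorem, in the form given in [18]: $u$ real polynomials of degree at most $\Delta$ in $P$ variables have at most $(8\mathrm e\Delta u)^P$ sign vectors.
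- Haussler's bound [19]: a class of $[0,1]$-valued functions of pseudo-dimension $v$ has at most $\mathrm e(v+1)(2\mathrm e/\epsilon)^v$ members that are $\epsilon$-separated in $L^1$ of a probability measure.

Fix $k\ge3$. Constants may now depend on $k,s,M,\gamma,D$. For $\mathbf a\in\{\pm1\}^{n^k}$, set
$$f_{\mathbf a}(m)=c_0n^{-1/2}\sum_{j_1,\dots,j_k=1}^na_{j_1\dots j_k}\prod_{i=1}^km_{(i-1)n+j_i}.$$
The unit sphere of $\mathbb R^n$ has a $1/(2k)$-net with at most $(1+4k)^n$ points. The norm of a real $k$-linear form is at most twice its maximum modulus on tuples from this net. By Hoeffding's inequality and a union bound, at least half of the tensors $\mathbf a$ have norm at most $C\sqrt n$. Complexification costs at most a factor $2^k$. For small $c_0$, these tensors satisfy $|f_{\mathbf a}|\le\min\{M,\sqrt\gamma/2\}$ on $K_1$.

A Hamming ball of radius $n^k/4$ contains at most a fraction $\exp(-n^k/8)$ of all sign tensors. We can therefore select at least $\frac12\exp(n^k/8)$ admissible tensors at mutual Hamming distance at least $n^k/4$. The monomials are orthogonal under $\mu_s$, and each has norm at least $cn^{-sk}$. By (8) and (9), the selected functions $\varphi(f_{\mathbf a})$ are $4\epsilon$-separated in $L^1$, where
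$$\epsilon=c\,n^{-k\kappa-1/2}.$$

Suppose that each selected map admits a NEMO of size at most $N$, depth at most $L$ and mean error at most $\epsilon$. By Fubini's theorem, we can freeze the coordinates beyond $kn$ without increasing its mean error. The first components of the NEMO solutions then give $2\epsilon$-separated functions of $kn$ variables, bounded by $1/(2\sqrt\gamma)$. Each is the composition of an affine map $\mathbb R^{kn}\to\mathbb R^N$, a network, and the rational formula (1).

We bound the pseudo-dimension $v$ of this class as in [10]. After deleting unused nodes, there are at most $(N+D)^{CN}$ network patterns. Each has $P\le CNn$ parameters, including those of the affine map. Fix $v$ inputs and thresholds. Given the signs in the earlier layers, the preactivations of the next layer are at most $vN$ polynomials of degree at most $L+1$ in the parameters. After multiplication by the positive determinant in (1), the final comparisons have degree at most $2r_q(L+1)$. Applying Warren's bound layer by layer gives
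$$2^v\le(N+D)^{CN}(CvN^2)^{P(L+1)},\qquad\text{so}\qquad v\le CNLn\log(Nn).$$

Haussler's bound now yields $n^k\le CNLn\log(Nn)\log n$ for $n\ge2$. This is false for $n=\lceil C'(NL)^{1/(k-2)}\rceil$ with $C'$ large. Some selected map therefore forces mean error at least
$$c\,(NL)^{-(k\kappa+1/2)/(k-2)}.$$
Choose $k$ so that $(k\kappa+\frac12)/(k-2)\le\kappa+\delta$. ∎

**Proof of Theorem 2.3(c).** Take $f(m)=c_0(2N)^{-1/2}\sum_{j\le2N}m_j$, with $c_0$ so small that $|f|\le\min\{M,\sqrt\gamma/2\}$ on $K_1$. A network of size at most $N$ ignores a set $S$ of $N$ of these coordinates. Reversing their signs preserves $K$, the measure $\mu_s$ and the NEMO output. It changes $f$ by
$$2c_0(2N)^{-1/2}\Big|\sum_{j\in S}m_j\Big| .$$
At the point of $K$ with $m_j=(2N)^{-\kappa-1/2}$ on $S$ and zero elsewhere, this is at least $cN^{-\kappa}$. Under $\mu_s$, its mean is at least $cN^{-s}$, by (8). Inequality (9) and the triangle inequality give both claims. ∎
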